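\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\allowdisplaybreaks

\title{\bf Making Squint Instance Optimal\\ in a Changing Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section{Introduction}
In prediction with expert advice a learner divides its trust over $K$ experts in each of $T$ rounds. Its regret is the amount by which its loss exceeds that of an expert. The Squint algorithm \cite{Squint} has a regret bound which becomes smaller when the data are easy. Neuteboom \cite{CE} modified it into Squint-CE, which has such a bound on every interval of time and can therefore cope with a changing environment. The motivation was that Squint is meant to keep up with the other known algorithms on all data, while beating them on some.

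We ask whether Squint-CE keeps up with \emph{all} algorithms, known or not. No learner can match a rival that knows the losses of the next round. So we use a rival that knows everything about an interval except its arrangement: it receives the list of loss vectors beforehand, and is then shown some of them in an unknown order. We call an algorithm instance optimal if, on every interval, its regret is within logarithmic factors of what the best such rival can guarantee. It then matches at once every achievable regret bound that ignores the order of the data and grows when data are added.

Squint-CE turns out not to be instance optimal. Its regret can be $\sqrt{K-1}$ when the rival's is of order $\ln K$. Our main result is a modification of Squint which is instance optimal on every interval and which also keeps the full guarantee of Squint-CE. The factor it loses to the rival is of order $\ln T\cdot\ln^2(KT)$. A simpler version loses only $\ln^2(KT)$, and a factor of order $\ln(KT)$ cannot be avoided.

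Chapter \ref{sec:2} gives the setting and recalls Squint-CE. In Chapter \ref{sec:3} we will define the rival, bound its regret from below and construct the data on which Squint-CE fails. Chapter \ref{sec:4} then presents the new algorithm and its analysis. Chapter \ref{sec:5} collects the results.

\section{Prediction with Expert Advice}\label{sec:2}
We use the notation of \cite{CE}. In particular, $f\preccurlyeq g$ means that $f\le cg$ for an absolute constant $c$. We have not tried to optimize constants.

\subsection{Setting}
Let $K,T\ge2$ be known to the learner. In round $t$ the learner picks a probability vector $\mathbf w_t$ on the experts and then sees the losses $\mathbf l_t\in[0,1]^K$. Its instantaneous regret compared to expert $k$ is $r_t^k:=\mathbf w_t^\top\mathbf l_t-l_t^k$. For an interval $I=[I_1,I_2]\subseteq[1,T]$ we write
\[R_I^k:=\sum_{t\in I}r_t^k,\qquad V_I^k:=\sum_{t\in I}(r_t^k)^2.\]
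Given a positive prior $\pi$ and a non-empty set $\cK$ of experts, $R_I^\cK$ and $V_I^\cK$ are the averages of these quantities under $\pi(\cdot|\cK)$.

We also need two quantities which do not involve the learner. For any set $S$ of rounds, the deficit of expert $k$ and the squared distance between experts $j$ and $k$ are
\[\Delta_S^k:=\sum_{t\in S}l_t^k-\min_j\sum_{t\in S}l_t^j,\qquad D_S^{jk}:=\sum_{t\in S}(l_t^j-l_t^k)^2.\]

\subsection{Squint-CE Algorithm}
Let $\mathcal J$ be the set of geometric covering intervals $[i2^n,(i+1)2^n-1]$, with $i\ge1$ and $n\ge0$, that lie in $[1,T]$ \cite{Daniely}. Let $\gamma$ be uniform on the learning rates $2^{-1},\dots,2^{-\lceil\log_2\sqrt T\rceil}$. Two priors $\tau$ on $\mathcal J$ are used in \cite{CE}: the uniform prior, and the prior of Jun et al.\ \cite{Jun}, which is proportional to $1/\big(J_1^2(1+\lfloor\log_2J_1\rfloor)\big)$.

Multiplying the weights of the meta algorithm of Squint-CE by those of its black-box algorithms gives
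\begin{equation}\label{eq:q}
q_t(J,\eta,k)=\tau(J)\gamma(\eta)\pi(k)\exp\Big(\sum_{s\in J,\,s<t}\big(\hat g_s+\eta r_s^k-\eta^2(r_s^k)^2\big)\Big).
\end{equation}
If $P_t$ denotes $q_t$ conditioned on $t\in J$, then\footnote{This is the mixture defined in \cite[Section 5.1]{CE}, to which the proofs there apply. The closed form for $\mathbf w_t$ printed there leaves out the normalization factors of the black-boxes.}
\[\mathbf w_t=\frac{\E_{P_t}[\eta\mathbf e_k]}{\E_{P_t}[\eta]},\qquad \hat g_t=-\ln\E_{P_t}\big[e^{\eta r_t^k-\eta^2(r_t^k)^2}\big].\]
By the choice of $\hat g_t$, every $q_t$ is a probability distribution. Moreover $\E_{P_t}[\eta r_t^k]=0$, and hence for every expert $i$
\begin{equation}\label{eq:g}
0\le\hat g_t\le\E_{P_t}\big[\eta^2(r_t^k)^2\big]\le\frac14\sum_kw_t^k(r_t^k)^2\le\frac14\sum_kw_t^k(l_t^k-l_t^i)^2.
\end{equation}
Here we used, in this order, that $e^{x-x^2}\le1+x$ for $x\ge-\frac12$, Jensen's inequality, that $\eta\le\frac12$, and that the mean minimizes the mean squared deviation.

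With the second prior, Theorem 3 of \cite{CE} gives on every interval
\begin{equation}\label{eq:CE}
R_I^\cK\preccurlyeq\sqrt{\ln(|I|+2)\,V_I^\cK A_I^\cK}+\ln(|I|+2)\,A_I^\cK,
\end{equation}
where from now on
\[N:=\lceil\log_2T\rceil+3,\qquad A_I^\cK:=\ln\big(3N(I_2+1)\big)-\ln\pi(\cK).\]
The variance in (\ref{eq:CE}) depends on the learner's own weights. The same is true in the earlier bound of Gaillard et al.\ \cite{Gaillard} and in the recent second-order quantile bounds of Freund et al.\ \cite{Freund} and Luo \cite{Luo}. Such a bound does not tell us whether other weights would have produced a much smaller variance. For that we need a benchmark which depends on the losses alone.

\section{Instance Optimality}\label{sec:3}
In this chapter we will introduce that benchmark and compare Squint-CE to it.

\subsection{Informed Learners}\label{sub:informed}
\begin{definition}
Let $S$ be a set of rounds. An informed learner is a strategy chosen with knowledge of the list $(\mathbf l_t)_{t\in S}$. The environment selects a subset of $S$, possibly empty, and presents its loss vectors one by one in an order of its choice. Regret is measured against the best expert on the presented vectors. We define $\OPT_S$ as the infimum, over all informed learners, of the largest regret the environment can cause.
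\end{definition}\noindent
Clearly $0\le\OPT_{S'}\le\OPT_S$ when $S'\subseteq S$. Our aim is a single algorithm with
\begin{equation}\label{eq:goal}
R_I^k\le C\cdot(\OPT_I+1)\quad\text{for all loss sequences, intervals $I$ and experts $k$,}
\end{equation}
where $C$ is polylogarithmic in $K$ and $T$. Three examples show what (\ref{eq:goal}) contains.
\begin{itemize}
\item Suppose some algorithm always has regret at most $F$, where $F$ is a function of the multiset of loss vectors so far which does not decrease when vectors are added. Then $\OPT_I\le F\big((\mathbf l_t)_{t\in I}\big)$. The worst-case and small-loss bounds for Hedge \cite{CBL} are of this kind.
\item Suppose the loss vectors on $I$ lie in some set $\mathcal L\subseteq[0,1]^K$. Then $\OPT_I$ is at most the minimax regret over sequences in $\mathcal L$ of length at most $|I|$. So (\ref{eq:goal}) gives nearly minimax regret for all $\mathcal L$ simultaneously.
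\item Suppose that $l_t^k=f_t(\theta_k)$ on $I$, for $\alpha$-exp-concave functions $f_t$ on a convex set, and that for each point $\theta$ of this set some $k$ has $f_t(\theta_k)\le f_t(\theta)+1/T$ for all $t\in I$. The exponentially weighted average of the $\theta_k$ has regret at most $\alpha^{-1}\ln K$ \cite[Section 3.3]{CBL}. Rounding it to an expert gives $\OPT_I\le\alpha^{-1}\ln K+1$. For fixed $\alpha$, (\ref{eq:goal}) then gives polylogarithmic regret to a learner that is told nothing about the geometry.
\end{itemize}

The idea of a rival that knows the input up to its order comes from the work of Afshani et al.\ \cite{Afshani} on geometric algorithms. In online learning, the closest work we know is by Foster et al.\ \cite{ZigZag}. They show that for supervised learning with the absolute, hinge or linear loss no bound in terms of the features can beat the empirical Rademacher complexity, and they nearly attain it for linear classes on UMD spaces. That benchmark takes the worst case over the labels, whereas ours depends on the actual losses. FlipFlop \cite{FlipFlop} and SMART \cite{SMART} compete on every sequence with two specific rivals, namely Follow the Leader and a given worst-case or small-loss bound. We know of no earlier result of the form (\ref{eq:goal}).

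Some factor $C$ has to be paid, as two standard adversaries show.

\begin{lemma}\label{lem:lower}
Let $T\ge\log_2K$. If an algorithm satisfies (\ref{eq:goal}), then $\ln(KT)\preccurlyeq C$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
We have $\OPT_I=0$ whenever some expert has no loss on $I$. Start with a set of $2^{\lfloor\log_2K\rfloor}$ experts. In each round, halve the set and keep the half with the smaller weight. Give that half loss $0$ and all other experts loss $1$. This shows that $C\ge\frac12\lfloor\log_2K\rfloor\ge\frac12$.

Next, draw the loss vectors independently, equal to $(0,1,\dots,1)$ with probability $\frac34$ and to $(1,0,\dots,0)$ otherwise. Hedge on the first two experts gives $\OPT_{[1,T]}\le\sqrt T$, so
\[\frac12\,\E\sum_{t=1}^T(1-w_t^1)=\E R_{[1,T]}^1\le2C\sqrt T.\]
Cut time into blocks of $n:=\lceil C\rceil+1$ rounds. With probability $4^{-n}$ a block contains only the second vector. On such a block $\sum w_t^1\le C$, so $\sum(1-w_t^1)\ge1$. Therefore $\lfloor T/n\rfloor4^{-n}\le4n\sqrt T$, which forces $\ln T\preccurlyeq n\le5C$.
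\end{proof}

\subsection{Bernstein Constants}
The obstacle for an informed learner is a pair of experts which are both close to the lead but far from each other. We measure this as follows.

\begin{definition}
For a set $S$ of rounds, $B(S)$ is the smallest $B\ge1$ such that
\[D_S^{jk}\le B\big(\Delta_S^j+\Delta_S^k\big)+B^2\ln K\quad\text{for all experts }j,k.\]
For an interval $I$, we let $B_I$ be the maximum of $B(J)$ over all intervals $J\subseteq I$.
\end{definition}\noindent
This is an empirical form of the Bernstein condition, under which Koolen et al.\ \cite{Fast} prove fast rates for Squint. Their condition concerns a distribution with one best expert. Here there is no distribution, and every subinterval may have a different leader.

\begin{lemma}\label{lem:bern}
For every set $S$ of rounds, $B(S)\le800(\OPT_S+1)$. In particular, $B_I\le800(\OPT_I+1)$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
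Let $*$ be a best expert on $S$. Write $\xi_t^j:=l_t^j-l_t^*$, $\Delta^j:=\Delta_S^j$ and $v^j:=D_S^{j*}$. Let $\theta\ge1$ be the smallest number with
\begin{equation}\label{eq:theta}
v^j\le\theta\Delta^j+\theta^2\ln K\quad\text{for all }j.
\end{equation}
Since $D_S^{jk}\le2v^j+2v^k$, we have $B(S)\le2\theta$. So we may assume that $\theta>40$, and it suffices to show that $\OPT_S\ge\theta/400$. By minimality, some expert $k$ has equality in (\ref{eq:theta}). Put
\[p:=\frac{\theta^2}{800v^k}\le\frac1{800\ln2}<\frac12.\]
The environment draws independent uniform times $U_t\in[0,1]$ for $t\in S$, and presents the rounds with $U_t<p$ in order of increasing $U_t$. Fix an informed learner. Let $\mathbf w(s)$ be its weight vector after the rounds with $U_t<s$, and let $X^j(s):=\sum_{t:U_t<s}\xi_t^j$.

We first show that knowing the list does not help much. For $s\le\frac12$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ and (\ref{eq:theta}) give
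\[\E e^{X^j(s)/\theta}\le\exp\Big(s\Big(\frac{\Delta^j}\theta+\frac{v^j}{\theta^2}\Big)\Big)\le e^{\Delta^j/\theta}\sqrt K.\]
Summing over $j$ and applying Jensen's inequality yields $\E\max_j\big(X^j(s)-\Delta^j\big)\le\frac32\theta\ln K$. The distribution of $\mathbf w(s)$ given $U_t=s$ is the same as given $U_t\ge s$. Hence the regret $R^*$ compared to expert $*$ satisfies
\begin{align*}
\E R^*&=\int_0^p\frac1{1-s}\,\E\Big[\sum_{t:U_t\ge s}\sum_jw^j(s)\xi_t^j\Big]ds\\
&=\int_0^p\frac1{1-s}\,\E\Big[\sum_jw^j(s)\big(\Delta^j-X^j(s)\big)\Big]ds\ \ge\ -3p\theta\ln K.
\end{align*}

Next we show that $k$ often overtakes $*$. The variable $Y:=p\Delta^k-X^k(p)$ is a sum of independent centered terms in $[-1,1]$. Its variance is $\sigma^2=p(1-p)v^k\ge(\theta/40)^2\ge1$. So $\E Y^4\le3\sigma^4+\sigma^2\le4\sigma^4$, and H\"older's inequality gives $\E|Y|\ge\sigma^3/\sqrt{\E Y^4}\ge\sigma/2$. As $Y$ is centered, $\E\max\{Y,0\}\ge\sigma/4\ge\theta/160$.

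The regret compared to $k$ is $R^k=R^*+Y-p\Delta^k$. Using the equality in (\ref{eq:theta}), we conclude that
\[\E\max\{R^*,R^k\}\ge\frac\theta{160}-p\Delta^k-3p\theta\ln K\ge\frac\theta{160}-\frac{3pv^k}\theta=\frac\theta{400}.\qedhere\]
\end{proof}\noindent
Since $B_I$ only involves subintervals, it is sensitive to the order and can be far smaller than $\OPT_I$. For two experts whose loss differences repeat the pattern $1,1,-1$ we have $B_I\le3$, while Lemma \ref{lem:bern}, applied to a balanced subset, gives $\sqrt{|I|}\preccurlyeq\OPT_I+1$. We will prove our regret bounds in terms of $B_I$.

\subsection{Comparing Squint-CE to an Informed Learner}
\begin{theorem}\label{thm:fail}
Let $m$ be a sufficiently large power of two, $K=m+1$ and $T=2m^4-1$. Run Squint-CE with uniform $\pi$ and either prior $\tau$. Then there is a loss sequence with
\[\OPT_{[1,T]}\preccurlyeq\ln K\qquad\text{and}\qquad\max_kR_{[1,T]}^k\ge\sqrt{K-1}.\]
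\end{theorem}\noindent
The sequence has one reliable expert. The other experts take turns in luring the learner away from it with tiny advantages. Each time this succeeds, the reliable expert's variance is increased, so that Squint's penalty keeps its weight low.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fail}}]
Number the experts $0,1,\dots,m$ and put $\sigma:=m^{-3/2}$. All losses before round $m^4$ are zero. Cut $[m^4,T]$ into blocks $J^1,\dots,J^m\in\mathcal J$ of length $m^3$. The weights of Squint-CE are determined by the past, so we may define the losses in terms of them. Block $i$ proceeds as follows.
\begin{enumerate}
\item As long as $w_t^i<1-1/m$, the round is \emph{quiet}. We set $l_t^i=0$, $l_t^j=\sigma$ for $j\notin\{0,i\}$, and
\[l_t^0=\sigma\,\frac{1-w_t^0-w_t^i}{1-w_t^0}.\]
The learner's loss then equals $l_t^0$, so $r_t^0=0$ and $r_t^i=l_t^0\in[0,\sigma]$.
\item The first round with $w_t^i\ge1-1/m$ is \emph{loud}. For odd $i$, expert $i$ has loss $0$ and all others have loss $(\frac12-2m^{-1/2})/w_t^i$. This gives $r_t^0=-\frac12+2m^{-1/2}$. For even $i$, expert $0$ has loss $0$ and all others have loss $1/(2-2w_t^0)$. This gives $r_t^0=\frac12$.
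\item All losses in the rest of the block are zero.
\end{enumerate}

Let $\rho_i$ be the sum of $r_t^i$ over the quiet rounds of block $i$. Consider the weight $q_t(J^i,\frac12,i)\le1$ just after these rounds. Since $\hat g_s\ge0$ and $r/2-r^2/4\ge r/4$ on $[0,1]$, equation (\ref{eq:q}) gives
\begin{equation}\label{eq:rho}
\rho_i\le-4\ln\big(\tau(J^i)\gamma(\tfrac12)\pi(i)\big)\preccurlyeq\ln m.
\end{equation}
Outside block $i$ we always have $l_t^i\ge l_t^0$. So a learner that follows expert $0$ has regret at most $\rho_i+1$ compared to expert $i$, on any subset and in any order. This proves the bound on $\OPT_{[1,T]}$.

By (\ref{eq:g}), we have $\hat g_t\le\sigma r_t^i/4$ in a quiet round and $\hat g_t\le1/(4m)$ in a loud round. With (\ref{eq:rho}), this gives $\sum_{t=1}^T\hat g_t\le1$ for large $m$.

We claim that every block has a loud round. Otherwise, let $i$ be the first block without one and let $t\in J^i$. The loud rounds before $t$ alternate between the two kinds. So an interval $J'\subseteq[1,t-1]$ with $n\le m$ loud rounds has $R_{J'}^0\le\frac12+nm^{-1/2}$ and $V_{J'}^0\ge n/16$. For every $\eta\in[0,\frac12]$ it follows that
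\[\eta R_{J'}^0-\eta^2V_{J'}^0\le\frac14+\frac{4n}m\le5.\]
There are $1+4\log_2m$ intervals in $\mathcal J$ which contain $t$. They all start in $[m^4,T]$, so their priors lie in $[\tau_0,4\tau_0]$ for some $\tau_0$. Now $w_t^k$ is proportional to
\[h^k:=\sum_{J\ni t}\sum_\eta\eta\,\frac{q_t(J,\eta,k)}{\gamma(\eta)\pi(k)}.\]
As $\sum_\eta\eta\le1$, the estimates above give $h^0\le4e^6\tau_0(1+4\log_2m)$. The term with $J=\{t\}$ and $\eta=\frac12$ gives $h^j\ge\tau_0/2$ for every $j$. So for large $m$ the experts outside $\{0,i\}$ together outweigh expert $0$, and thus carry a weight of at least $(1-w_t^i)/2>1/(2m)$. Hence $r_t^i\ge\sigma/(2m)$ throughout the block. This yields $\rho_i\ge\sqrt m/2$, which contradicts (\ref{eq:rho}).

There are therefore $m/2$ loud rounds of each kind, and $R_{[1,T]}^0=\frac m2\cdot2m^{-1/2}=\sqrt m$.
\end{proof}

\section{Squint with Pairwise Reserves}\label{sec:4}
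We now repair this defect. We call the new algorithm Squint-PR, and Algorithm \ref{alg:PR} gives its pseudocode. Put $\Lambda:=\ln\big(3NK(T+1)\big)$, so that $\Lambda\preccurlyeq\ln(KT)$.

\begin{theorem}\label{thm:main}
For every loss sequence, interval $I$, expert $k$ and set of experts $\cK$, Squint-PR satisfies both
\begin{align}
R_I^\cK&\le17\sqrt{V_I^\cK A_I^\cK}+32A_I^\cK,\label{eq:main1}\\
R_I^k&\le2^{14}N\Lambda^2B_I.\label{eq:main2}
\end{align}
\end{theorem}\noindent
Together with Lemma \ref{lem:bern}, the second bound gives instance optimality:
\[R_I^k\preccurlyeq\ln T\cdot\ln^2(KT)\cdot(\OPT_I+1).\]
On the sequence of Theorem \ref{thm:fail}, the regret thus drops from $\sqrt{K-1}$ to order at most $\ln^4K$. The first bound is (\ref{eq:CE}) without the factors $\ln(|I|+2)$. That saving alone is routine: it comes from putting a floor under the weights, in the spirit of Fixed Share \cite{FixedShare}. Our contribution is (\ref{eq:main2}), and the fact that the two bounds can hold together.

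\subsection{Bettors and Reserves}\label{sub:design}
One can view Squint as a group of bettors, one for each learning rate $\eta$ and expert $k$. A bettor has capital proportional to $e^{\eta R^k-\eta^2V^k}$ and stakes $\eta$ times its capital on its expert \cite{Gaillard,Squint}. We add a second group with the unpenalized capital $e^{\eta R^k}$ of Hedge. A bound on that capital is a regret bound without any variance. The difficulty is that the total capital now grows by a second-order term. We will pay for this term out of reserves, one for each learning rate and \emph{pair} of experts. A reserve is drawn down when its two experts disagree, and it is refilled when they fall behind the learner.

Set $M:=N$ and
\[\delta:=\frac1{32M},\qquad\epsilon:=\frac\delta{4\Lambda},\qquad\Gamma:=\{2^{-4},\dots,2^{-N-3}\},\qquad\Gamma':=\{\eta\in\Gamma:\eta\le\delta\}.\]
We keep $M$ as a separate symbol because Section \ref{sub:improve} will change it.

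The set $\cS$ of Squint bettors has one member for each $\eta\in\Gamma$ and expert $k$, with floor $\pi(k)$. The set $\cH$ of Hedge bettors has one member for each $\eta\in\Gamma'$ and expert $k$, with floor $1/K$. We denote the learning rate, expert, floor and capital of bettor $b$ by $\eta_b$, $k_b$, $f_b$ and $x_b$. In sums, $a$ always runs over $\cH$ and $b$ over $\cS\cup\cH$.

For each $\eta\in\Gamma'$ and ordered pair $(j,k)$ of experts there is a reserve $c_\eta^{jk}\in[0,2\delta]$. We abbreviate $c_{ab}:=c_{\eta_a}^{k_ak_b}$. The value of the reserves is determined by the weights
\[u_\eta(b):=\min\{\eta,\eta_b\},\qquad Z_\eta:=\sum_bu_\eta(b)x_b,\qquad\mu_{ab}:=x_a\,\frac{u_{\eta_a}(b)x_b}{Z_{\eta_a}},\]
and our potential is
\[\Psi(x,c):=\sum_bx_b+\sum_{a,b}\mu_{ab}c_{ab}.\]
The Hedge bettors with rate $\eta$ have total capital at most $Z_\eta/\eta$. So $\sum_{a:\eta_a=\eta}\mu_{ab}\le u_\eta(b)x_b/\eta$. Since there are at most $N$ rates, we have
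\begin{equation}\label{eq:marg}
\sum_b\mu_{ab}=x_a,\qquad\sum_a\mu_{ab}\le Mx_b,\qquad\sum_a\eta_a\mu_{ab}\le N\eta_bx_b.
\end{equation}
With $\bar c_a:=\sum_b\mu_{ab}c_{ab}/x_a\in[0,2\delta]$, differentiation gives
\begin{equation}\label{eq:grad}
x_b\frac{\partial\Psi}{\partial x_b}=x_b+\mathbf 1_{\{b\in\cH\}}x_b\bar c_b+\sum_a\mu_{ab}(c_{ab}-\bar c_a).
\end{equation}
Since $2\delta(1+M)\le\frac18$, all positive capitals and all reserves in $[0,2\delta]$ satisfy
\begin{equation}\label{eq:slope}
\frac78\le\frac{\partial\Psi}{\partial x_b}\le\frac98.
\end{equation}
The stake of bettor $b$ is
\begin{equation}\label{eq:stake}
\beta_b:=\eta_bx_b\frac{\partial\Psi}{\partial x_b}-\epsilon\Big(\mathbf 1_{\{b\in\cH\}}\eta_bx_b+\sum_a\eta_a\mu_{ab}\Big).
\end{equation}
The subtracted term finances the refilling of the reserves. Because $N+1\le2\Lambda$, it is at most $\frac\delta2\eta_bx_b$ by (\ref{eq:marg}). Hence
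\begin{equation}\label{eq:beta}
\tfrac34\eta_bx_b\le\beta_b\le\tfrac54\eta_bx_b.
\end{equation}

\begin{algorithm}[ht]
\caption{Squint-PR}\label{alg:PR}
\begin{algorithmic}[1]
\State Set every capital $x_b$ to $f_b$ and every reserve to $2\delta$
\For{$t=1$ \textbf{to} $T$}
\State Compute the stakes (\ref{eq:stake}) and play $w_t^k=\sum_{b:k_b=k}\beta_b\big/\sum_b\beta_b$
\State Observe $\mathbf l_t$ and compute the regrets $r_t^k$
\State $y_{\eta,t}^{jk}\gets32\eta^2(l_t^j-l_t^k)^2+\epsilon\eta(r_t^j+r_t^k)$ \textbf{for} $\eta\in\Gamma'$ and all $j,k$
\State $c_\eta^{jk}\gets\min\{2\delta,\,c_\eta^{jk}-y_{\eta,t}^{jk}\}$ \textbf{for} $\eta\in\Gamma'$ and all $j,k$\label{l:res}
\State $x_b\gets x_b\exp(\eta_br_t^{k_b})$ \textbf{for} $b\in\cS\cup\cH$\label{l:bet}
\State $x_b\gets x_b\exp\big(-32\eta_b^2(r_t^{k_b})^2\big)$ \textbf{for} $b\in\cS$\label{l:pen}
\State $x_b\gets\max\{x_b,f_b\}$ \textbf{for} $b\in\cS\cup\cH$\label{l:floor}
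\For{$\eta\in\Gamma'$ with $\min_{j,k}c_\eta^{jk}<\delta$}
\State Restart $\eta$: set its Hedge capitals to $1/K$ and then its reserves to $2\delta$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Every round starts with all reserves in $[\delta,2\delta]$, and $|y_{\eta,t}^{jk}|\le32\delta^2+2\epsilon\delta\le\delta$ because $M\ge2$. So the reserves indeed never leave $[0,2\delta]$. Grouping the bettors by expert in (\ref{eq:grad}), a round takes $O(K^2\ln T+K\ln^2T)$ operations.

\subsection{Regret Analysis}\label{sub:regret}
The analysis rests on the following lemma.

\begin{lemma}\label{lem:pot}
Lines \ref{l:res}--\ref{l:pen} of Algorithm \ref{alg:PR}, taken together, do not increase $\Psi$.
\end{lemma}\noindent
We postpone its proof to Section \ref{sub:pot} and first derive the theorem from it.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The floors add up to at most $2N$, so initially $\Psi\le3N$. By (\ref{eq:slope}), line \ref{l:floor} adds at most $\frac94N$. A restart first lowers capitals, which does not increase $\Psi$. It then refills reserves whose weights $\mu_{ab}$ add up to $1$, which adds at most $2\delta$. With Lemma \ref{lem:pot}, each round adds at most $3N$. So after line \ref{l:pen} of round $t$,
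\begin{equation}\label{eq:cap}
\sum_bx_b\le\Psi\le3N(t+1).
\end{equation}

\emph{The Squint bettors.} Every capital is at least its floor at the start of round $I_1$. After line \ref{l:pen} of round $I_2$, the Squint bettor $(\eta,k)$ therefore has capital at least $\pi(k)\exp(\eta R_I^k-32\eta^2V_I^k)$. We sum over $k\in\cK$ and apply (\ref{eq:cap}) and Jensen's inequality to get
\[R_I^\cK\le32\eta V_I^\cK+A_I^\cK/\eta\quad\text{for all }\eta\in\Gamma.\]
The number $\eta^*:=\min\big\{\frac1{16},\sqrt{A_I^\cK/(32V_I^\cK)}\big\}$ is at least $2^{-N-3}$. So $\Gamma$ contains a rate in $(\eta^*/2,\eta^*]$, and this rate gives (\ref{eq:main1}).

\emph{The Hedge bettors.} Write $B:=B_I$. We will show that
\begin{equation}\label{eq:M}
R_I^k\le128B\Lambda/\epsilon=2^{14}M\Lambda^2B.
\end{equation}
If $\epsilon/(32B)<2^{-N-3}$, the right-hand side exceeds $T$ and there is nothing to prove. Otherwise we pick $\eta\in\Gamma'$ with $\epsilon/(64B)<\eta\le\epsilon/(32B)$.

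The restarts of $\eta$ cut time into runs, where a round that ends with a restart is the last round of its run. Let $J$ be an interval inside one run. At the end of $J$, before any restart, the Hedge bettor $(\eta,k)$ has capital at least $e^{\eta R_J^k}/K$. So (\ref{eq:cap}) gives $\eta R_J^k\le\Lambda$ for every $k$. Applying this to a best expert on $J$ sharpens it to
\begin{equation}\label{eq:run}
\eta R_J^k\le\Lambda-\eta\Delta_J^k\quad\text{for all }k.
\end{equation}
If also $J\subseteq I$, then the definition of $B_I$ and (\ref{eq:run}) give, for all $j$ and $k$,
\begin{align*}
\sum_{t\in J}y_{\eta,t}^{jk}&=32\eta^2D_J^{jk}+\epsilon\eta\big(R_J^j+R_J^k\big)\\
&\le(32\eta^2B-\epsilon\eta)\big(\Delta_J^j+\Delta_J^k\big)+32\eta^2B^2\ln K+2\epsilon\Lambda\\
&\le\frac{\epsilon^2\ln K}{32}+\frac\delta2\ \le\ \delta.
\end{align*}
The shortfall $2\delta-c_\eta^{jk}$ follows Page's CUSUM recursion \cite{Page}. After line \ref{l:res} it equals the largest sum of $y_{\eta,t}^{jk}$ over a final segment, possibly empty, of the current run. So in a run that starts inside $I$, all reserves of $\eta$ stay at least $\delta$ until $I$ has ended. Hence $I$ meets at most two runs. Now (\ref{eq:run}) gives $R_I^k\le2\Lambda/\eta$, which implies (\ref{eq:M}) and thus (\ref{eq:main2}).
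\end{proof}

\subsection{Potential Analysis}\label{sub:pot}
It remains to prove Lemma \ref{lem:pot}. We fix a round and let $x$, $c$ and $\mu$ denote the values at its start. We write $l^b:=l_t^{k_b}$, $r^b:=r_t^{k_b}$, $z_b:=\eta_br^b$ and $d_{ab}:=\eta_a^2(l^a-l^b)^2$. By the choice of $\mathbf w_t$,
\begin{equation}\label{eq:zero}
\sum_b\beta_br^b=0.
\end{equation}
We will compare three sums:
\[Q:=\sum_bx_bz_b^2,\qquad Q_\cS:=\sum_{b\in\cS}x_bz_b^2,\qquad W:=\sum_{a,b}\mu_{ab}d_{ab}.\]
Here $Q$ measures the second-order growth of the capital, $Q_\cS$ the penalty paid by the Squint bettors, and $W$ the withdrawal from the reserves. The next lemma says that the last two cover the first. This holds even if the weight vector is dominated by bettors with a large learning rate and little capital.

\begin{lemma}\label{lem:var}
$Q\le7W+7Q_\cS$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:var}}]
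Fix $a\in\cH$ and let $\eta:=\eta_a$. Define $\omega_b:=\beta_b$ for $b\in\cH$ and $\omega_b:=\beta_bu_\eta(b)/\eta_b$ for $b\in\cS$. Let $\Omega:=\sum_b\omega_b$ and $H:=\sum_{b\in\cH}\eta_bx_b$. By (\ref{eq:beta}), we have both $\Omega\ge\frac34Z_\eta$ and $\Omega\ge\frac34H$. Averaging the identity $r^a=(l^b-l^a)+r^b$ with the weights $\omega_b/\Omega$ and squaring gives
\begin{equation}\label{eq:split}
(r^a)^2\le2\sum_b\frac{\omega_b}\Omega(l^a-l^b)^2+\frac2{\Omega^2}\Big(\sum_b\omega_br^b\Big)^2.
\end{equation}
We will multiply this by $\eta_a^2x_a$ and sum over $a$.

We start with the second term. By (\ref{eq:zero}), $\sum_b\omega_br^b=\sum_b(\omega_b-\beta_b)r^b$. Only Squint bettors with $\eta_b>\eta$ contribute to this sum. Each contributes at most $\frac54x_b|z_b|$ in absolute value, and their total capital is at most $Z_\eta/\eta$. The Cauchy--Schwarz inequality gives
\[\frac2{\Omega^2}\Big(\sum_b\omega_br^b\Big)^2\le\frac{2\cdot\frac{25}{16}\,Q_\cS Z_\eta/\eta}{\frac9{16}Z_\eta H}=\frac{50}9\cdot\frac{Q_\cS}{\eta_aH}.\]
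So the second term contributes at most $\frac{50}9Q_\cS$ in total.

For the first term we distinguish two cases.
\begin{enumerate}
\item If $b\in\cS$ or $\eta_b\le\eta_a$, then $\omega_b\le\frac54u_\eta(b)x_b$. Hence $\eta_a^2x_a\omega_b/\Omega\le\frac53\eta_a^2\mu_{ab}$.
\item If $b\in\cH$ and $\eta_b>\eta_a$, we charge the reserve of $b$ instead. Since $Z_\eta/\eta$ is non-increasing in $\eta$,
\[\eta_a^2x_a\frac{\omega_b}\Omega\le\frac53\,\eta_ax_a\,\eta_bx_b\,\frac{\eta_a}{Z_{\eta_a}}\le\frac53\,\eta_ax_a\,\eta_bx_b\,\frac{\eta_b}{Z_{\eta_b}}=\frac53\eta_b^2\mu_{ba}.\]
\end{enumerate}
Each case contributes at most $\frac{10}3W$ in total. We conclude that $Q-Q_\cS\le\frac{20}3W+\frac{50}9Q_\cS$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:pot}}]
Let $c'$ be the reserves after line \ref{l:res} and $x_b':=x_be^{z_b}$ the capitals after line \ref{l:bet}. With $h_{ab}:=\eta_a(r^a+r^b)$ we have
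\[0\le c_{ab}'\le c_{ab}-32d_{ab}-\epsilon h_{ab}.\]
Let $\bar z_a:=\sum_b\mu_{ab}z_b/x_a$. By Jensen's inequality, line \ref{l:bet} multiplies $Z_{\eta_a}$ by at least $e^{\bar z_a}$. So it multiplies $\mu_{ab}$ by at most $e^{\zeta_{ab}}$, where $\zeta_{ab}:=z_a+z_b-\bar z_a$. This gives
\begin{equation}\label{eq:step}
\Psi(x',c')\le\sum_bx_be^{z_b}+\sum_{a,b}\mu_{ab}e^{\zeta_{ab}}(c_{ab}-32d_{ab}-\epsilon h_{ab}).
\end{equation}
We drop the indices $ab$ for a moment. As $|\zeta|\le\frac3{16}$, we have $\frac12\le e^\zeta\le1+\zeta+\zeta^2$ and $|e^\zeta-1|\le2|\zeta|$. Since $h=2z_a+\eta_a(l^a-l^b)$, we also have $2|\zeta h|\le\zeta^2+8z_a^2+2d$. Therefore
\begin{align*}
e^\zeta(c-32d-\epsilon h)&\le c+c\zeta+2\delta\zeta^2-16d-\epsilon h+2\epsilon|\zeta h|\\
&\le c+(c\zeta-\epsilon h)+(2\delta+\epsilon)\zeta^2+8\epsilon z_a^2-15d.
\end{align*}
We substitute this and $e^{z_b}\le1+z_b+z_b^2$ into (\ref{eq:step}). By (\ref{eq:grad}), (\ref{eq:stake}) and (\ref{eq:zero}), the first-order terms cancel:
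\[\sum_bx_bz_b+\sum_{a,b}\mu_{ab}(c_{ab}\zeta_{ab}-\epsilon h_{ab})=\sum_b\beta_br^b=0.\]
For the second-order terms, Jensen's inequality and (\ref{eq:marg}) give
\[\sum_{a,b}\mu_{ab}\zeta_{ab}^2\le3\sum_ax_az_a^2+6\sum_{a,b}\mu_{ab}z_b^2\le9MQ.\]
Since $\epsilon\le\delta/4$ and $\delta=1/(32M)$, we have $9M(2\delta+\epsilon)+8\epsilon\le1$. Using Lemma \ref{lem:var}, we arrive at
\[\Psi(x',c')-\Psi(x,c)\le2Q-15W\le14Q_\cS.\]
Finally, as $|z_b|\le\frac1{16}$, line \ref{l:pen} lowers the capital of each $b\in\cS$ by
\[x_be^{z_b}\big(1-e^{-32z_b^2}\big)\ge\big(\tfrac{15}{16}\big)^2\cdot32x_bz_b^2\ge16x_bz_b^2.\]
By (\ref{eq:slope}), this lowers $\Psi$ by at least $14Q_\cS$.
\end{proof}

\subsection{Improving the Bound}\label{sub:improve}
The factor $N$ in (\ref{eq:main2}) is what our construction pays for the Squint bettors. If only instance optimality is wanted, it can be removed.

\begin{theorem}\label{thm:bonus}
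Run Algorithm \ref{alg:PR} with $\cS=\emptyset$, $M=2$ and $u_\eta(b):=\eta_b\mathbf 1_{\{\eta_b\le\eta\}}$. Then for every loss sequence, interval $I$ and expert $k$,
\[R_I^k\le2^{15}\Lambda^2B_I\preccurlyeq\ln^2(KT)\cdot(\OPT_I+1).\]
\end{theorem}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:bonus}}]
The form of $u_\eta$ was only used for (\ref{eq:marg}) and Lemma \ref{lem:var}, so we check these two. We still have $\sum_{a:\eta_a=\eta}\mu_{ab}\le u_\eta(b)x_b/\eta$. Since $u_\eta(b)\le\eta_b$ and $\sum_{\eta\ge\eta_b}\eta_b/\eta\le2$, the relations (\ref{eq:marg}) hold with $M=2$.

Let $H:=\sum_b\eta_bx_b$, which is at least every $Z_\eta$. The regret $r^a$ is the average of $l^b-l^a$ with weights proportional to $\beta_b$. So Jensen's inequality and (\ref{eq:beta}) give
\[Q\le\frac53\sum_{a,b}\frac{\eta_a^2x_a\,\eta_bx_b}H(l^a-l^b)^2.\]
The fraction is at most $\eta_a^2\mu_{ab}$ if $\eta_b\le\eta_a$, and at most $\eta_b^2\mu_{ba}$ otherwise. Hence $Q\le\frac{10}3W$, and Lemma \ref{lem:var} holds. The theorem now follows from (\ref{eq:M}) and Lemma \ref{lem:bern}.
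\end{proof}\noindent
An informed learner may also run this algorithm. So Theorem \ref{thm:bonus} and Lemma \ref{lem:bern} determine the benchmark itself, for every non-empty list of loss vectors, up to a squared logarithm:
\[\max_{S'\subseteq S}B(S')\ \preccurlyeq\ \OPT_S+1\ \preccurlyeq\ \ln^2(K|S|)\max_{S'\subseteq S}B(S').\]

\section{Conclusion}\label{sec:5}
We compared algorithms in a changing environment to the best learner that is told the loss vectors of an interval beforehand. Squint-CE can be worse than this learner by a factor of order $\sqrt K/\ln K$, because the environment can inflate the variance of a reliable expert. We therefore added bettors without a variance penalty and financed them from reserves attached to pairs of experts. On every interval, the resulting algorithm Squint-PR satisfies both
\[R_I^\cK\preccurlyeq\sqrt{V_I^\cK A_I^\cK}+A_I^\cK\qquad\text{and}\qquad R_I^k\preccurlyeq\ln T\cdot\ln^2(KT)\cdot(\OPT_I+1).\]
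So Squint's advantages are compatible with instance optimality.

For $T\ge\log_2K$, we found that the best factor in (\ref{eq:goal}) lies between $\ln(KT)$ and $\ln^2(KT)$, up to constants. We have not determined its exact order. We also do not know whether the running time per round can be made nearly linear in $K$.

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem{Afshani}
Peyman Afshani, J\'er\'emy Barbay, and Timothy M. Chan.
Instance-optimal geometric algorithms.
\emph{Journal of the ACM}, 64(1), 2017.

\bibitem{SMART}
Siddhartha Banerjee, Alankrita Bhatt, and Christina Lee Yu.
The SMART approach to instance-optimal online learning.
arXiv:2402.17720, 2024.

\bibitem{CBL}
Nicol\`o Cesa-Bianchi and G\'abor Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{Daniely}
Amit Daniely, Alon Gonen, and Shai Shalev-Shwartz.
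Strongly adaptive online learning.
In \emph{International Conference on Machine Learning}, 2015.

\bibitem{ZigZag}
Dylan J. Foster, Alexander Rakhlin, and Karthik Sridharan.
ZigZag: A new approach to adaptive online learning.
In \emph{Conference on Learning Theory}, 2017.

\bibitem{Freund}
Yoav Freund, Nicholas J. A. Harvey, Victor S. Portella, Yabing Qi, and Yu-Xiang Wang.
A second order regret bound for NormalHedge.
arXiv:2602.08151, 2026.

\bibitem{Gaillard}
Pierre Gaillard, Gilles Stoltz, and Tim van Erven.
A second-order bound with excess losses.
In \emph{Conference on Learning Theory}, 2014.

\bibitem{FixedShare}
Mark Herbster and Manfred K. Warmuth.
Tracking the best expert.
\emph{Machine Learning}, 32(2):151--178, 1998.

\bibitem{Jun}
Kwang-Sung Jun, Francesco Orabona, Stephen Wright, and Rebecca Willett.
Improved strongly adaptive online learning using coin betting.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2017.

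\bibitem{Squint}
Wouter M. Koolen and Tim van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{Conference on Learning Theory}, 2015.

\bibitem{Fast}
Wouter M. Koolen, Peter Gr\"unwald, and Tim van Erven.
Combining adversarial guarantees and stochastic fast rates in online learning.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{Luo}
Haipeng Luo.
A short note on a variant of the Squint algorithm.
arXiv:2603.03409, 2026.

\bibitem{CE}
T.W.H. Neuteboom.
\emph{Modifying Squint for Prediction with Expert Advice in a Changing Environment}.
Bachelor thesis, supervised by T.A.L. van Erven, Leiden University, 2020. arXiv:2209.06826.

\bibitem{Page}
E. S. Page.
Continuous inspection schemes.
\emph{Biometrika}, 41:100--115, 1954.

\bibitem{FlipFlop}
Steven de Rooij, Tim van Erven, Peter D. Gr\"unwald, and Wouter M. Koolen.
Follow the leader if you can, hedge if you must.
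\emph{Journal of Machine Learning Research}, 15:1281--1316, 2014.

\end{thebibliography}
\end{document}
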